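# The Exact Average Second-Order Cost of Best Arm Identification with Fairness Constraints on Subpopulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the second-order term of the average sample complexity of best arm identification with fairness constraints on subpopulations (BAICS). Wu, Zheng and Zhu (2023) showed that $(T^*(\mu)+o(1))\ln(1/\delta)$ samples are necessary and sufficient at risk $\delta$. We show that, averaged over a continuous compactly supported density $\pi$ of instances, the smallest possible remainder is $(\mathcal C(\pi)+o(1))(\ln\ln(1/\delta))^2$, where $\mathcal C(\pi)$ is an explicit surface integral. The lower bound holds for all $\delta$-PAC algorithms, including those that know $\pi$. One algorithm attains it for all $\pi$ at once; if some subpopulations are unconstrained, the support of $\pi$ must avoid one explicit hypersurface. We also reduce $T^*$ to a scalar equation, and we show that the local worst-case remainder has exponents $1/2$ and $1/3$ in $\ln(1/\delta)$ near the two kinds of surface that carry $\mathcal C(\pi)$.

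## 1 Introduction

A decision maker who must choose one of several policies usually learns about them from noisy trials. How many trials are needed is the subject of ranking and selection in simulation and of best arm identification (BAI) in the bandit literature; see Bechhofer (1954), Kaufmann et al. (2016) and Garivier and Kaufmann (2016).

We study the BAICS problem of Wu et al. (2023). An arm is acceptable only if its mean is nonnegative on each protected subpopulation, and the task is to find the acceptable arm with the largest overall mean. Write
$$\Lambda=\ln(1/\delta),\qquad \zeta=\ln\Lambda .$$
Their main theorem gives a $\delta$-PAC algorithm with expected stopping time $T^*(\mu)\Lambda+o(\Lambda)$ at each fixed instance $\mu$, which matches their lower bound.

The $o(\Lambda)$ term hides a cost created by the constraints. An unfair arm is often rejected most cheaply by sampling only its worst subpopulation. Those samples do not reveal whether another subpopulation is worse, or whether a comparison of overall means would help. The algorithm has to pay for both answers, and we compute the price.

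Our contributions are as follows.

- We express $T^*(\mu)$ through the root of one monotone scalar equation (Theorem 1).
- We prove that every $\delta$-PAC algorithm has average remainder at least $(\mathcal C(\pi)-o(1))\zeta^2$, with an explicit constant. No consistency or regularity condition is placed on the algorithm (Theorem 2).
- We design an algorithm that is first-order optimal at every instance and attains $\mathcal C(\pi)$ without knowing $\pi$. It also attains the optimal local worst-case exponents $1/2$ and $1/3$ (Theorem 3).

The closest results are first-order. Zhu et al. (2026) extend the theorem of Wu et al. to exponential families and other fairness criteria, and Dharod et al. (2024) give order-wise bounds for a grouped model. General finite-confidence analyses bound the remainder, up to logarithmic factors, by $\Lambda^{1/2}$ (Degenne et al. 2019) or $\Lambda^{3/4}$ (Poiani et al. 2025), without a matching lower bound. Keener (1984) studied second-order efficiency of sequential designs with finitely many parameter values.

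Several of our tools are borrowed. Lai (1987) proved that the Bayes regret of a bandit with horizon $n$ grows like $(\ln n)^2$. Our treatment of tied subpopulations adapts his confidence index and his integrated lower bound. The cube-root boundary, and the reduction of sample complexity to such regret terms, need further arguments. Our scalar equation extends the balance condition of unconstrained BAI (Glynn and Juneja 2004, Garivier and Kaufmann 2016). Sampling subpopulations in proportion to their weights appears in Russac et al. (2021), and our stopping threshold comes from the method of mixtures (Robbins 1970).

## 2 Setting and Formulation

There are $K\ge2$ arms and $L\ge2$ subpopulations, with known weights $q_l>0$ that sum to one. The first $M\geq1$ subpopulations are protected, and $Q=\sum_{l>M}q_l$. At each step the algorithm picks a *cell* $(k,l)$ and observes an independent $\mathcal N(\mu_{k,l},1)$ variable. We write $N_{k,l}$ and $\hat\mu_{k,l}$ for counts and empirical means.

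Arm $k$ has overall mean $\mu_k=\sum_lq_l\mu_{k,l}$, and it is *feasible* if $\mu_{k,l}\ge0$ for all $l\le M$. The correct answer $b$ is the feasible arm with the largest overall mean, or $b=0$ if no arm is feasible. The arms $k\neq b$ are *competitors*, and sums over $k$ run over them unless all cells are indicated. The instance set $\mathcal S$ consists of those $\mu$ for which either $b=0$, or $b$ is unique and satisfies its constraints strictly. It is open and dense.

An algorithm is $\delta$-PAC if, on each $\mu\in\mathcal S$, it stops at an almost surely finite time $\tau$ and errs with probability at most $\delta$.

The closure of the set of instances with an answer other than $b$ is the union of the following convex *pieces* of $b$:
$$A_k=\{\lambda:\lambda_k\ge\lambda_b,\ \lambda_{k,l}\ge0\ \forall l\le M\}\quad(k\ne b),\qquad B_l=\{\lambda:\lambda_{b,l}\le0\}\quad(l\le M).$$
When $b=0$, every condition or term that involves arm $b$ is omitted, here and below. Let $D_N(\mu,\lambda)=\frac12\sum_{\rm cells}N_{k,l}(\mu_{k,l}-\lambda_{k,l})^2$. By homogeneity, the characteristic time of Wu et al. is
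$$T^*(\mu)=\min\Big\{\sum_{\rm cells} N_{k,l}:\ N\ge0,\ D_N(\mu,\lambda)\ge1\text{ on every piece of }b\Big\}.\tag{1}$$
We study the remainder
$$R_\delta(\mu)=\mathbb E_\mu\tau-T^*(\mu)\Lambda .$$

A *prior* is a continuous probability density $\pi$ with compact support in $\mathcal S$. It is used only to average $R_\delta$; the error guarantee is still required at every instance. Constants in $C$, $O(\cdot)$ and $\lesssim$ may depend on $K,L,M,q$ and the compact set of instances at hand, but not on $\delta$. We write $\ln_+t=\max(\ln t,0)$.

## 3 Lower Bounds on the Sample Complexity

In this section we first make $T^*$ explicit. We then identify the instances near which it is hard to attain and bound the resulting cost.

### 3.1 An explicit first-order term

For a competitor $k$ and $l\le M$, let
$$v_k=\big(-\min_{j\le M}\mu_{k,j}\big)_+,\qquad g_{k,l}=\mu_{k,l}-\min_{j\le M}\mu_{k,j}.$$
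Thus $v_k$ is the largest violation. A protected cell with $g_{k,l}=0$ is a *worst cell*. If $b\ne0$, also let
$$h_k=v_k-(\mu_b-\mu_k),\quad d_k=(-h_k)_+,\quad\Gamma_k=v_k+d_k>0,\quad\chi=\sum_k(d_k/v_k)^2\in[0,\infty],$$
where a positive number divided by zero is $\infty$. Define
$$\mathcal S_0=\{b=0\}\cup\{b\ne0,\ M<L,\ \chi\le Q^2\},\qquad\mathcal S_1=\mathcal S\setminus\mathcal S_0,$$
$$\mathcal E=\{b\ne0,\ M<L,\ \chi=Q^2\}.$$
Both $\mathcal S_1$ and $\mathcal S_0\setminus\mathcal E$ are open. The hypersurface $\mathcal E$ is empty when all subpopulations are protected.

Put $f_l=2/\mu_{b,l}^2$ for $l\le M$ and $f_l=0$ otherwise. For $\mu\in\mathcal S_1$, define the following functions of $c\ge0$ (of $c>0$ if $M<L$):
$$n_l=\max(f_l,cq_l),\quad a=\Big(\sum_l\frac{q_l^2}{n_l}\Big)^{-1},\quad y_l=\frac{aq_l}{n_l},\quad z_l=\frac{cq_l}{n_l},\quad u=\sum_lq_lz_l=\frac ca,$$
$$x_k=\min\Big\{\frac{d_k}{v_k},\frac2{(a\Gamma_k^2-2)_+}\Big\},\qquad r_k=\frac{\Gamma_k}{1+x_k}=\max\Big\{v_k,\Gamma_k-\frac2{a\Gamma_k}\Big\}.$$
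The functions $a,z_l,u$ are nondecreasing and $x_k$ is nonincreasing. Also $\sum_lq_ly_l=1$ and $z_l=uy_l$.

**Theorem 1.** *For $\mu\in\mathcal S_1$, the balance equation*
$$u(c)^2=\sum_kx_k(c)^2\tag{2}$$
*has a solution, and at any solution*
$$T^*(\mu)=\sum_{k\ne b}\frac2{r_k^2}+\sum_{l\le M}f_l(1-z_l^2).\tag{3}$$
*For $\mu\in\mathcal S_0$, formula (3) holds with $r_k=v_k$ and $z_l=0$.*

The proof is in Section 3.3. From now on, symbols without an argument are evaluated at a solution of (2).

### 3.2 Two sources of second-order cost

Call a competitor $k$ *screened* if $\mu\in\mathcal S_0\setminus\mathcal E$, or if $\mu\in\mathcal S_1$ and $h_k>0$. The optimal allocation constructed in Section 3.3 samples only a worst cell of such an arm.

**Example 1.** Let $K=2$, $L=M=3$ and $q_l=1/3$. Arm 1 has means $(1,1,1)$ and arm 2 has means $(-1,s,t)$. For $s,t\ge-1$ we have $h_2=(s+t-1)/3$.

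Near $(s,t)=(-1,5)$, arm 2 is screened, but it is hard to tell which cell to sample. Near $(s,t)=(0,1)$ the worst cell is clear. There the other two cells should be sampled only if $h_2<0$, and the sign of $h_2$ cannot be learned without sampling them.

The example suggests two families of surfaces.

- For $j<j'$, the *tie surface* $\mathcal T_{k,j,j'}$ is the set where $k$ is screened and its worst cells are exactly $j$ and $j'$.
- The *switch surface* $\mathcal H_{k,j}$ is the subset of $\mathcal S_1$ where $h_k=0$ and $j$ is the unique worst cell of $k$.

Locally, each is the zero set of a linear function, namely $\mu_{k,j'}-\mu_{k,j}$ or $h_k$. Let $\sigma$ be surface measure divided by the length of the gradient of that function. Define
$$\mathcal C(\pi)=\sum_{k=1}^K\sum_{j<j'\le M}\int_{\mathcal T_{k,j,j'}}\frac{2}{v_k}\,\pi\,d\sigma+\sum_{k=1}^K\sum_{j\le M}\int_{\mathcal H_{k,j}}\frac{2(1-q_j)}{3v_k}\,\pi\,d\sigma .\tag{4}$$
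This is finite, and it is positive whenever $\pi>0$ somewhere on one of the surfaces.

**Theorem 2.** *For every prior $\pi$ and every family of $\delta$-PAC algorithms,*
$$\liminf_{\delta\to0}\ \zeta^{-2}\int R_\delta(\mu)\pi(\mu)\,d\mu\ \ge\ \mathcal C(\pi).$$
*Moreover, the supremum of $R_\delta$ over any neighborhood of a point on a tie surface is at least $\Lambda^{1/2-o(1)}$. For a point on a switch surface it is at least $\Lambda^{1/3-o(1)}$.*

The proof is in Section 3.4.

### 3.3 Proof of Theorem 1

Let $\mu\in\mathcal S_1$. Both sides of (2) are continuous with values in $[0,\infty]$. As $c\to\infty$, the left side tends to $1$ and the right side to $0$, because $a\ge c$. If $M=L$, then $u(0)=0$. If $M<L$, then $u\to Q$ as $c\downarrow0$, while the right side equals $\chi>Q^2$ for small $c$. Hence a solution exists.

These limits are locally uniform in the parameters $(f,v,d)$. So on a compact subset of $\mathcal S_1$, and for all sufficiently close parameters, every solution satisfies
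$$c\lesssim1,\qquad 1\lesssim a,\,n_l\lesssim1,\qquad x_k\le1,\qquad r_k\ge\Gamma_k/2.\tag{5}$$

If $\mu\in\mathcal S_0$ and $b\ne0$, set $x_k=d_k/v_k$, $y_l=\mathbf 1\{l>M\}/Q$ and $\rho=1-\chi/Q^2$. In all other cases set $\rho=0$.

Obtain $\lambda^k$ from $\mu$ by raising every cell of arm $k$ by $r_k$ and lowering each cell $(b,l)$ by $x_kr_ky_l$. Since $r_k\ge v_k$ and $\lambda^k_k-\lambda^k_b=(h_k)_+$, we have $\lambda^k\in A_k$. Obtain $\nu^l\in B_l$ from $\mu$ by setting cell $(b,l)$ to zero. For every $N$,
$$\sum_{\rm cells}N_{k,l}=\sum_k\frac2{r_k^2}D_N(\mu,\lambda^k)+\sum_{l\le M}f_l(1-z_l^2)D_N(\mu,\nu^l)+\rho\sum_{l>M}N_{b,l}.\tag{6}$$
To check this, compare coefficients. The first sum on the right gives each competitor cell the coefficient $1$. It gives cell $(b,l)$ the coefficient $y_l^2\sum_kx_k^2$, which is $z_l^2$ on $\mathcal S_1$ and $\mathbf 1\{l>M\}\chi/Q^2$ on $\mathcal S_0$. On $\mathcal S_1$ we have $z_l=1$ for $l>M$. By (1) and (6), $T^*$ is at least the right side of (3).

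For the reverse inequality on $\mathcal S_1$, let
$$e_k=\frac2{r_k^2}-ax_k(1+x_k)=\frac{1+x_k}{\Gamma_k^2}\big(2-x_k(a\Gamma_k^2-2)\big).\tag{7}$$
Then $e_k\ge0$, and $e_k=0$ if $r_k>v_k$. With $j$ a worst cell of $k$, take $N_{b,l}=n_l$ and $N_{k,l}=ax_kq_l+e_k\mathbf 1\{l=j\}$. The gradient of $D_N(\mu,\cdot)$ at $\lambda^k$ is
$$ax_kr_k\nabla(\lambda_k-\lambda_b)+e_kr_k\nabla\lambda_{k,j}.$$
Each multiplier is nonnegative and vanishes unless its constraint is tight. So $\lambda^k$ minimizes $D_N(\mu,\cdot)$ on $A_k$, with value $\frac12r_k^2(ax_k^2+ax_k+e_k)=1$. The minimum on $B_l$ is $n_l/f_l\ge1$, with equality if $z_l<1$. Thus $N$ is admissible in (1), and by (6) its total is (3).

On $\mathcal S_0$, take $N_{b,l}=f_l$ and put $2/v_k^2$ on one worst cell of each competitor. ∎

### 3.4 Proof of Theorem 2

The log-likelihood ratio of $\mu$ against $\lambda$ is
$$\mathcal L(\lambda)=D_N(\hat\mu,\lambda)-D_N(\hat\mu,\mu)=D_N(\mu,\lambda)+\langle\mu-\lambda,S\rangle,$$
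where $S_{k,l}=N_{k,l}(\hat\mu_{k,l}-\mu_{k,l})$. Unless stated otherwise, it is evaluated at $\tau$. If $\mathbb E_\mu\tau<\infty$, Wald's identities give $\mathbb ES_{k,l}=0$ and $\mathbb ES_{k,l}^2=\mathbb EN_{k,l}$. Hence (3) and (6) yield
$$R_\delta=\sum_k\frac2{r_k^2}\mathbb E[\mathcal L(\lambda^k)-\Lambda]+\sum_{l\le M}f_l(1-z_l^2)\mathbb E[\mathcal L(\nu^l)-\Lambda]+\rho\sum_{l>M}\mathbb EN_{b,l}.\tag{8}$$
Put $\bar R=R_\delta+3T^*+1$.

**Lemma 1.** *Suppose the algorithm is $\delta$-PAC, $\mathbb E_\mu\tau<\infty$, and $\lambda$ lies in a piece of $b$. Then $\bar R\ge1$, and for every competitor $k$,*
$$\bar R\ge\frac2{r_k^2}\mathbb E\big[D_N(\mu,\lambda^k)-D_N(\mu,\lambda)\big]+\rho\sum_{l>M}\mathbb EN_{b,l},\tag{9}$$
$$\mathbb E\big(\mathcal L(\lambda^k)-\mathcal L(\lambda)\big)_+\lesssim\bar R.\tag{10}$$
*If also $\mathbb E_\mu\tau\lesssim\Lambda$ and $\|\lambda\|\lesssim1$, then $D_N(\mu,\lambda)\ge\Lambda/4$ with probability $1-O(1/\Lambda)$.*

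*Proof.* Let $O_b$ be the event that the answer is $b$. For an instance $\lambda$ with another answer, $\mathbb E_\mu[e^{-\mathcal L(\lambda)};O_b]=\mathbb P_\lambda(O_b)\le\delta$. Fatou's lemma extends this bound to the pieces. Therefore
$$\mathbb E(\Lambda-\mathcal L(\lambda))_+\le\mathbb E[e^{\Lambda-\mathcal L(\lambda)};O_b]+\delta\Lambda+\mathbb Ee^{-\mathcal L(\lambda)}\le3.$$
The coefficients of the likelihood terms in (8) sum to $T^*$. Applying the last bound to these terms gives $\bar R\ge1$, inequality (9), and $\mathbb E(\mathcal L(\lambda^k)-\Lambda)_+\le r_k^2\bar R/2$. Inequality (10) follows.

Finally, $\mathbb P(\mathcal L(\lambda)<\Lambda/2)\le6/\Lambda$ by Markov's inequality, and $\langle\mu-\lambda,S\rangle$ has variance $O(\Lambda)$. Chebyshev's inequality gives the last claim. ∎

Let $\mu^0$ range over a compact subset of one surface, and write $v=v_k(\mu^0)$.

- On $\mathcal T_{k,j,j'}$, obtain $\mu^s$ by raising cell $(k,j')$ by $s$. Set $p=2$ and $\gamma=4/v$.
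- On $\mathcal H_{k,j}$, obtain $\mu^s$ by raising each cell $(k,l)$, $l\ne j$, by $s/(1-q_j)$, so that $h_k=s$. Set $p=3$ and $\gamma=4(1-q_j)/v$.

**Lemma 2.** *Fix $0<\eta<1/10$. Uniformly in $\mu^0$ and $s\in[\Lambda^{\eta-1/p},1/\zeta]$, if $\bar R(\mu^s)\le\zeta^2/s$ and $\bar R(\mu^{-\eta s})\le\zeta^2/s$, then*
$$\bar R(\mu^s)\ge\frac{1-o(1)}{(1+\eta)^2}\cdot\frac{\gamma\ln(\Lambda s^p)}{s}.$$

*Proof.* Write $\mu=\mu^s$ and $\mu'=\mu^{-\eta s}$. Constants may depend on $\eta$. Both expected stopping times are $O(\Lambda)$. We will find an event $F$ with $\mathbb P_\mu(F)=1-o(1)$ and $\mathbb P_{\mu'}(F)\lesssim\zeta^2/(\Lambda s^p)$. The data-processing inequality then gives
$$\mathbb E_\mu D_N(\mu,\mu')\ge\mathbb P_\mu(F)\ln\frac1{\mathbb P_{\mu'}(F)}-\ln2\ge(1-o(1))\ln(\Lambda s^p).\tag{11}$$

*Tie surfaces.* Arm $k$ is screened at both $\mu$ and $\mu'$. At $\mu$, modify $\lambda^k$ by lowering the cells $(k,l)$, $l\ne j$, by $s$. If $\rho>0$, also lower the cells $(b,l)$, $l>M$, by $s/Q$. For small $s$ the result is still in $A_k$. Since $\rho$ is either zero or bounded below, (9) gives
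$$\bar R(\mu)\ge(1-o(1))\frac{2s}v\sum_{l\ne j}\mathbb E_\mu N_{k,l}+\frac\rho2\sum_{l>M}\mathbb E_\mu N_{b,l}.\tag{12}$$

For a screened arm, $\lambda^k$ changes arm $b$ only if $\rho>0$. So the cells other than $(k,j)$ contribute $O(\zeta^2/s^2)=o(\Lambda)$ to $\mathbb E_\mu D_N(\mu,\lambda^k)$. By the last claim of Lemma 1, the event $F=\{N_{k,j}\ge\Lambda/(4v^2)\}$ has $\mathbb P_\mu(F)=1-o(1)$.

At $\mu'$ the worst cell is $j'$, and (12) with gap $\eta s$ gives $\mathbb E_{\mu'}N_{k,j}\lesssim\zeta^2/s^2$. Markov's inequality bounds $\mathbb P_{\mu'}(F)$ as required. The left side of (11) is $\frac12(1+\eta)^2s^2\mathbb E_\mu N_{k,j'}$, and substitution into (12) proves the claim.

*Switch surfaces.* Let $n=\sum_{l\ne j}N_{k,l}$. Obtain $\lambda\in A_k$ from $\mu^0$ by raising all of arm $k$ by $v$. At $\mu$ we have $x_k=0$ and $r_k=v$, so (9) gives
$$\bar R(\mu)\ge(1-o(1))\frac{2s}{v(1-q_j)}\mathbb E_\mu n.\tag{13}$$
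Thus $F=\{n\le\Lambda s/\zeta\}$ has $\mathbb P_\mu(F^c)\lesssim\zeta^3/(\Lambda s^3)=o(1)$.

Now work under $\mu'$, where $d_k=d:=\eta s$. By (5), $x_k=d/v$ and $r_k=v$. The likelihood ratios of $\mu'$ satisfy
$$\mathcal L(\lambda^k)-\mathcal L(\lambda)\ge\tfrac12d^2y_1^2N_{b,1}-Cdn+\langle\lambda-\lambda^k,S\rangle .$$
Here $y_1\gtrsim1$. Lemma 1 applied to $\nu^1$ shows that $N_{b,1}\gtrsim\Lambda$ with probability $1-O(1/\Lambda)$. The last term has variance $O(d^2\Lambda)$, and $dn=o(d^2\Lambda)$ on $F$. So on $F$, apart from probability $O(1/(d^2\Lambda))$, the difference is $\gtrsim d^2\Lambda$. By (10),
$$\mathbb P_{\mu'}(F)\lesssim\frac{\bar R(\mu')}{d^2\Lambda}\lesssim\frac{\zeta^2}{\Lambda s^3}.$$
The left side of (11) is $(1+\eta)^2s^2\mathbb E_\mu n/(2(1-q_j)^2)$, and substitution into (13) proves the claim. ∎

We now prove Theorem 2. It suffices to consider sequences of $\delta$ along which $\int\bar R\pi\lesssim\zeta^2$. Distinct surfaces meet in $\sigma$-null sets. We can therefore choose finitely many disjoint compact subsets of the surfaces on which $\pi>0$ and which carry all but $\eta$ of (4). Near each of them, $d\mu=d\sigma(\mu^0)\,ds$.

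By Markov's inequality, the pairs $(\mu^0,s)$ that violate the hypothesis of Lemma 2 have measure $O(1)$ under $d\sigma\,ds/s$. Discarding them lowers the integral of the bound in Lemma 2 by $O(\zeta)$. Also
$$\int_{\Lambda^{\eta-1/p}}^{1/\zeta}\frac{\ln(\Lambda s^p)}s\,ds=(1-p^2\eta^2-o(1))\frac{\zeta^2}{2p}.$$
Letting $\eta\downarrow0$, each surface contributes $\int\gamma\pi/(2p)\,d\sigma$. A tie surface contributes once from each side, by exchanging $j$ and $j'$. The total is (4).

For the last assertions, fix $\mu^0$ and take $s=\Lambda^{\eta-1/p}$. Whether or not the hypothesis of Lemma 2 holds, one of $\bar R(\mu^s)$ and $\bar R(\mu^{-\eta s})$ exceeds $1/s$ for small $\delta$. Since $\eta$ is arbitrary, the assertions follow. ∎

## 4 Algorithm Design and Complexity Analysis

In this section we give an algorithm that matches Theorem 2. It finishes sampling the candidate best arm first and then rejects the competitors one at a time. This order lets each competitor's statistic stop just above its threshold. The parameters are
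$$\omega=\zeta^{1/10},\quad n_0=\lceil\zeta^{3/2}\rceil,\quad\Lambda_1=\lceil\Lambda/\omega^2\rceil,\quad\varphi_p(n)=(1+1/\omega)\ln_+(\Lambda/n^{p/2}),$$
$$\beta_t=(1+1/\Lambda)\Big(\Lambda+\frac{KL}2\ln\big(1+\Lambda\max(t,\Lambda^2)\big)\Big),\qquad\beta=\beta_0=\Lambda+O(\zeta).$$
For a piece $A$, let $Z(A)=\min_{\lambda\in A}D_N(\hat\mu,\lambda)$.

### 4.1 The sampling rule and its calculation

Each competitor $k$ has a *level* $J_k$, initially zero, and is sampled by two operations.

- A *raise* increases $J_k$ by one and draws the samples needed to make $N_{k,l}\ge\lceil J_kq_l\rceil$ for all $l$. It takes at most $L$ samples.
- A *probe* samples the cell $l\le M$ with the largest index $-\hat\mu_{k,l}+\sqrt{2\varphi_2(N_{k,l})/N_{k,l}}$.

**Stage 1.** Sample each cell $n_0$ times. Let $\tilde\mu$ be the resulting estimate and $b$ its answer. If $b=0$, or if $M<L$ and $\chi(\tilde\mu)\le Q^2+1/\omega$, enter *screening mode*: set $\hat c=0$ and skip Stage 2. Otherwise call a competitor *light* if $h_k(\tilde\mu)\ge-1/\omega$, and *heavy* if not.

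**Stage 2.** Bring each cell of arm $b$ to $\Lambda_1$ samples, and raise each heavy arm to level $\Lambda_1$. Compute plug-in estimates $\hat f_l$ and, for heavy arms, $\hat v_k$ and $\hat d_k$.

Probe each light arm $k$ exactly $\Lambda_1$ times. Let $\hat\jmath$ be its most probed cell and $\hat v_k=-\hat\mu_{k,\hat\jmath}$. With $\bar X_{k,l}(n)$ the mean of the first $n$ observations of a cell, define
$$\hat h(J)=(1-q_{\hat\jmath})\hat v_k-\hat\mu_b+\sum_{l\ne\hat\jmath}q_l\bar X_{k,l}(\lceil Jq_l\rceil),\qquad U(J)=-\hat h(J)+\sqrt{\frac{2(1-q_{\hat\jmath})\varphi_3(J)}J}.$$
Keeping $\hat v_k$ fixed, raise the arm to the first level $J^\circ\ge1$ with $J^\circ\ge\Lambda_1U(J^\circ)$. Set $\hat d_k=(-\hat h(J^\circ))_+$.

Solve (2) with the parameters $(\hat f,\hat v,\hat d)$. Call the resulting values $\hat c,\hat a,\hat x_k,\hat r_k$.

**Stage 3.** Bring each cell $(b,l)$ to at least $\lceil\beta\hat cq_l\rceil$ samples. Then, for each $l\le M$, sample this cell while $Z(B_l)<\beta$.

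**Stage 4.** For each competitor $k$ in turn, repeat the following while $Z(A_k)<\beta$. In screening mode, probe. Otherwise, raise if $J_k<\beta\hat a\hat x_k$ or $\hat r_k>\hat v_k$, and probe if neither holds.

### 4.2 The stopping rule and the threshold

After Stage 4 the algorithm stops and recommends $b$. It abandons the stages if $\Lambda<3$, if $\tilde\mu\notin\mathcal S$, if an instruction is undefined, or once $\Lambda^2$ samples have been drawn. It then samples the cells cyclically. It stops at the first time $t$ at which some answer has $Z\ge\beta_t$ on all its pieces, and recommends that answer.

### 4.3 The convergence result

**Theorem 3.** *The algorithm is $\delta$-PAC, and $\mathbb E_\mu\tau/\Lambda\to T^*(\mu)$ for every $\mu\in\mathcal S$. In addition:*

*(a) For every prior whose support avoids $\mathcal E$, and so for every prior when $M=L$,*
$$\int\mathbb E_\mu[\tau]\,\pi\,d\mu=\ln\frac1\delta\int T^*\pi\,d\mu+\big(\mathcal C(\pi)+o(1)\big)\Big(\ln\ln\frac1\delta\Big)^2 .$$

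*(b) On each compact subset of $\mathcal S\setminus\mathcal E$ we have $R_\delta\lesssim\sqrt{\Lambda\zeta}$. If throughout the set each competitor has a unique worst cell, and $\chi\ne1$ when $b\neq0$, then $R_\delta\lesssim\Lambda^{1/3}\zeta$.*

*(c) For almost every $\mu$ we have $R_\delta(\mu)=O(\zeta^{3/2})$.*

By Theorem 2, the constant in (a) and both exponents of $\Lambda$ in (b) are optimal.

### 4.4 Proof of Theorem 3

We bound the terms of (8) one at a time. Fix a compact subset of $\mathcal S_0$ or of $\mathcal S_1$. All estimates are uniform on it, for small $\delta$.

**Step 1: correctness and concentration.** The product over cells of
$$(1+\Lambda N_{k,l})^{-1/2}\exp\Big(\frac{\Lambda S_{k,l}^2}{2(1+\Lambda N_{k,l})}\Big)$$
is a Gaussian mixture of likelihood ratios, and hence a martingale of mean one. By Ville's inequality, with probability at least $1-\delta$ we have $D_N(\hat\mu,\mu)<\beta_t$ for all $t$. A wrong answer has a piece containing $\mu$, so on this event it is never recommended.

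The probability that cyclic sampling lasts more than $t\ge C\Lambda$ rounds is at most $Ce^{-t/C}$, by Gaussian tail bounds. Thus the algorithm is $\delta$-PAC and $\mathbb E\tau^2\lesssim\Lambda^4$.

For a centered Gaussian reverse martingale $\xi$, Doob's inequality gives
$$\mathbb P\Big(\sup_{n\ge m}\xi(n)\ge t\Big)\le\exp\Big(-\frac{t^2}{2\operatorname{Var}\xi(m)}\Big).$$
If $\operatorname{Var}\xi(n)\le w/n$ with $0<w\le1$, it follows that
$$\mathbb P\big(\exists n:\ \xi(n)\ge\sqrt{2w\varphi_p(n)/n}+t\big)\lesssim\frac{\omega}{\Lambda t^p}.\tag{14}$$
Indeed, with $\vartheta=1+1/\omega$, the block $\vartheta^i\le n<\vartheta^{i+1}$ contributes at most $\Lambda^{-1}\vartheta^{p(i+1)/2}e^{-\vartheta^it^2/2}$, and summing over $i$ gives (14).

Let $\xi_{k,l}(n)=\bar X_{k,l}(n)-\mu_{k,l}$, and let $W=1+\max\sqrt n\,|\xi_{k,l}(n)|$ over all cells and $n\le\Lambda^2$. Dyadic blocks give $\mathbb P(W>1+t)\lesssim\zeta e^{-t^2/4}$, so $\mathbb EW^2\lesssim\omega$.

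Let $G$ be the event that $W\le11\sqrt\zeta$ and that the first $\Lambda^2$ observations of every cell are within $10\sqrt\zeta$ of their mean. Then $\mathbb P(G^c)\lesssim\Lambda^{-20}$, so by Cauchy–Schwarz $G^c$ contributes $O(1)$ to (8). All pathwise statements below are on $G$. They will show that the stages use $O(\Lambda)$ samples and are not abandoned.

The Stage 1 error is $O(\omega^{-5/2})$. So $b$ is correct, and screening mode is used exactly when $\mu\in\mathcal S_0$. Light arms have $d_k\le2/\omega$ and hence $v_k\gtrsim1$. Heavy arms have $d_k\ge1/(2\omega)$.

**Step 2: probes.** Every index is within $O(\omega^{-5/2})$ of $-\mu_{k,l}$, so every probed cell has $g_{k,l}\lesssim\omega^{-5/2}$. Probed arms have $v_k\gtrsim1$; for heavy arms this follows from $\hat r_k=\hat v_k$ and $\hat x_k\le1$. After $P$ probes, therefore,
$$Z(A_k)\ge\tfrac12\sum_{l\le M}N_{k,l}(-\hat\mu_{k,l})_+^2\ge Pv_k^2/8.$$
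So each arm receives $O(\Lambda)$ probes.

Let $P_{k,l}$ count the probes of a cell with $g=g_{k,l}>0$. Fix a worst cell $j$. Let $F_l$ be the event that its index falls below $-\mu_{k,j}-g/\omega$ at some sample size. By (14), $\mathbb P(F_l)\lesssim\omega^3/(\Lambda g^2)$. Off $F_l$, a probe of $l$ at sample size $n$ requires
$$(1-1/\omega)\,g\sqrt n\le W+\sqrt{2\varphi_2(n)}.\tag{15}$$

For $n\ge g^{-2}$ we have $\varphi_2(n)\le(1+1/\omega)\ln_+(\Lambda g^2)$. Square (15), using $(s+t)^2\le(1+\omega)s^2+(1+1/\omega)t^2$ and $\zeta=\omega^{10}$. This gives
$$g^2P_{k,l}\le2\ln_+(\Lambda g^2)+C(\omega^9+\omega W^2).$$
For a heavy arm, $n\gtrsim\Lambda_1$ and $\varphi_2(n)\lesssim\ln\omega$, so the logarithmic term can be dropped. On $F_l$ we use $P_{k,l}\lesssim\Lambda$. Let $I_k$ be the indicator that $\mu\in\mathcal S_0$ or $h_k\ge-2/\omega$. Then
$$\mathbb E[gP_{k,l};G]\le I_k\frac{2\ln_+(\Lambda g^2)}g+C\min\Big(\Lambda g,\frac{\omega^9}g\Big).\tag{16}$$

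Steps 3 and 4 concern $\mu\in\mathcal S_1$.

**Step 3: estimates for light arms.** Put $\varepsilon_0=W/\sqrt{\Lambda_1}+\sum_{k\text{ light}}g_{k,\hat\jmath}$, so that $\varepsilon_0\lesssim\omega^{-5/2}$. If $\hat\jmath=l$ and $F_l$ fails, then (15) holds at some $n\ge\Lambda_1/M$, which gives $g_{k,l}^2\lesssim(W^2+\ln\omega)/\Lambda_1$. With the bound on $\mathbb P(F_l)$, we get $\mathbb E[\Lambda\varepsilon_0^2;G]\lesssim\omega^3$. The estimates $\hat f_l$, all $\hat v_k$, and the heavy $\hat d_k$ have error $O(\varepsilon_0)$.

Fix a light arm and drop the subscript $k$. Then
$$\hat h(J)=h+O(\varepsilon_0)+\xi^{\hat\jmath}(J),\qquad\xi^j(J)=\sum_{l\ne j}q_l\xi_{k,l}(\lceil Jq_l\rceil).$$
For each fixed $j$, $\xi^j$ is a Gaussian reverse martingale with variance at most $(1-q_j)/J$, and $|\xi^j(J)|\lesssim W/\sqrt J$. In particular $U(\Lambda_1)<1$, so $J^\circ\le\Lambda_1$.

*The size of $J^\circ$.* Let $h_0=(\zeta/\Lambda)^{1/3}$ and $\bar h=\max(|h|,h_0)$. If $n=J^\circ-1\ge1$, then
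$$\frac n{\Lambda_1}+h\le C\varepsilon_0+\frac{CW+\sqrt{2(1-q_{\hat\jmath})\varphi_3(n)}}{\sqrt n}.\tag{17}$$
If $n>2\Lambda_1d$, this implies $n/\Lambda_1+|h|\lesssim\max(\varepsilon_0,\sqrt{\zeta/n})$. Hence
$$J^\circ\le2\Lambda_1d+C\Lambda\varepsilon_0+C\zeta/\bar h^2.\tag{18}$$
For $h>0$ we have the sharper bound
$$J^\circ h\le\frac{2(1-q_{\hat\jmath})\ln_+(\Lambda h^3)}h+C\Big(\frac{\omega^9+\omega W^2}{\bar h}+\omega^2\Lambda\varepsilon_0^2+\frac{\zeta^2}{\Lambda\bar h^4}\Big).\tag{19}$$
There are three cases.

- If $h\ge h_0$ and the term $C\varepsilon_0$ in (17) is at most $h/\omega$, square (17) as in Step 2.
- If $h\ge h_0$ and $h\lesssim\omega\varepsilon_0$, use (18) and $\zeta/h\le\Lambda h^2$.
- If $h<h_0$, use (18) and $\Lambda h_0^2=\zeta/h_0=\zeta^2/(\Lambda h_0^4)$.

*The error of $\hat d$.* Let $\alpha=|\hat d-d|$ and $\Psi=\alpha(\alpha+h_+)$. For $d>0$, let $F$ be the event that $\xi^j(J)\ge\sqrt{2(1-q_j)\varphi_3(J)/J}+d/4$ for some $j$ and $J$. For $d=0$, let $F$ be empty. Set $V=W^2/\Lambda_1+d^3\mathbf 1_F$. By (14), $\mathbb E[\Lambda V]\lesssim\omega^3$. We claim that
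$$\Psi\lesssim\varepsilon_0^2\qquad\text{or}\qquad\Psi\cdot(\alpha+|h|)\lesssim V.\tag{20}$$

Suppose $\hat d>d$. Then $\alpha+h_+=h-\hat h(J^\circ)\lesssim\varepsilon_0+W/\sqrt{J^\circ}$, and $J^\circ\ge\Lambda_1\hat d=\Lambda_1(\alpha+d)$. So either $\alpha+h_+\lesssim\varepsilon_0$, or
$$\Psi\cdot(\alpha+|h|)=(\alpha+h_+)^2(\alpha+d)\lesssim W^2/\Lambda_1.$$

Suppose $\hat d<d$. Then $\alpha\le d$ and $\Psi=\alpha^2$, so (20) holds on $F$. Off $F$, we may assume that $\alpha$ exceeds a large multiple of $\varepsilon_0$. Then $U(J^\circ)\ge d/2$, so $J^\circ\ge\Lambda_1d/2$ and $\alpha\lesssim W/\sqrt{\Lambda_1d}$. This proves (20).

Since $\Psi\le(\alpha+|h|)^2$, (20) gives $\Psi\lesssim\varepsilon_0^2+\min(V/|h|,V^{2/3})$. In particular $\alpha=o(1)$, and then (20) also gives $|\hat d^2-d^2|^2\lesssim\varepsilon_0^2+V$. Define $\varepsilon=\varepsilon_0+\sum_{k\text{ light}}|\hat d_k^2-d_k^2|$. We have shown that
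$$W/\sqrt\Lambda\le\varepsilon=o(1),\qquad\mathbb E[\Lambda\varepsilon^2;G]\lesssim\omega^3,\qquad\mathbb E[\Lambda\Psi;G,\ k\text{ light}]\lesssim\omega^9/\bar h.\tag{21}$$

**Step 4: stability of the balance equation.** The estimated parameters are within $o(1)$ of the true ones, so $\hat c$ exists and (5) applies to it. A prime will denote a true function evaluated at $\hat c$, as in $a'=a(\hat c)$.

The formulas for $a,u,r_k$ are locally Lipschitz in the parameters. So $\hat a-a'$ and $\hat u-u'$ are $O(\varepsilon)$, and so are $\hat r_k-r_k'$ and $\hat x_k-x_k'$ for heavy arms. For light arms, $d_k$ and $\hat d_k$ are $o(1)$. Hence
$$x_k=x_k'=d_k/v_k,\quad r_k=r_k'=v_k,\quad\hat x_k=\hat d_k/\hat v_k,\quad\hat r_k=\hat v_k,$$
and $\hat x_k^2-x_k'^2=O(\varepsilon)$. Thus the nondecreasing function $H=u^2-\sum_kx_k^2$ satisfies $H(c)=0$ and $|H(\hat c)|\lesssim\varepsilon$.

Let $c_0=\min_lf_l/q_l$. The functions $n_l,a,y_l,x_k,r_k$ are constant below $c_0$, and $u\gtrsim1$ above it. Let $\mathcal I$ be the interval between $\max(c,c_0)$ and $\max(\hat c,c_0)$, and let $\kappa$ be its length. We claim that
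$$|x_k'-x_k|+|r_k'-r_k|+|y_l'-y_l|+|z_l'^2-z_l^2|\lesssim\varepsilon,\qquad\kappa\lesssim\min\Big(1,\ \varepsilon+\frac{\varepsilon}{|\chi-1|}\Big).\tag{22}$$

By monotonicity, $u^2$ and each $x_k^2$ change by $O(\varepsilon)$ between $c$ and $\hat c$. So $u$, each $z_l$ and each $y_l=z_l/u$ change by $O(\varepsilon)$ on $\mathcal I$. If $x_k'\ne x_k$, the smaller one has the form $2/(a\Gamma_k^2-2)\gtrsim1$, so $|x_k'-x_k|\lesssim\varepsilon$. The identities $r_k=\Gamma_k/(1+x_k)$ and $z_l^2=u^2y_l^2$ complete the first bound.

For the second, $\kappa\lesssim1$ by (5). If $\kappa>0$, then $|H|\lesssim\varepsilon$ on $\mathcal I$. If some point of $\mathcal I$ has $u=1$ and $x_k=d_k/v_k$ for all $k$, then $|\chi-1|\lesssim\varepsilon$ and we are done. Otherwise, at almost every point of $\mathcal I$, one of the following holds.

- Some $z_l<1$, and $u$ has slope at least $q_l^2/f_l$.
- We have $a=c$, and some $x_k$ equals $2/(c\Gamma_k^2-2)$, with slope $-x_k^2\Gamma_k^2/2$.

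In both cases $H$ has slope $\gtrsim1$, so $\kappa\lesssim\varepsilon$.

In screening mode we set $\varepsilon=W/\sqrt\Lambda$ and $\kappa=0$.

**Step 5: the best arm.** While $N_{b,l}\lesssim\Lambda$,
$$Z(B_l)=\tfrac12N_{b,l}\hat\mu_{b,l}^2=N_{b,l}/f_l+O(W\sqrt\Lambda),$$
and this is at least $\mathcal L(\nu^l)$. So on $\mathcal S_1$, Stage 3 ends with $N_{b,l}=\beta n_l'+O(\Lambda\varepsilon)$ for all $l$. In screening mode, the unprotected cells keep $n_0$ samples. We claim that
$$(1-z_l^2)\big(\mathcal L(\nu^l)-\beta\big)\lesssim\sqrt\zeta+\Lambda\varepsilon(\varepsilon+\kappa).\tag{23}$$

If the loop of Stage 3 draws a sample from cell $l$, then $\mathcal L(\nu^l)\le\beta+C\sqrt\zeta$, because one observation changes $\mathcal L$ by $O(\sqrt\zeta)$.

Otherwise $N_{b,l}=\lceil\beta\hat cq_l\rceil\ge\beta f_l-C\Lambda\varepsilon$. Then $z_l'\ge1-C\varepsilon$, and (22) gives $1-z_l^2\lesssim\varepsilon$. If $z_l=1$ there is nothing to prove. If $z_l<1$, then $\hat c\le f_l/q_l+\kappa$, so $\mathcal L(\nu^l)-\beta\lesssim\Lambda(\varepsilon+\kappa)$. This proves (23).

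**Step 6: the competitors.** Fix $k$ and drop it from the subscripts of $r,x,v,h,e,J,P$ and $g$. Let $P=\sum_lP_l$, $N_k=\sum_lN_{k,l}$ and $m_l=N_{k,l}-Jq_l$. Then $0\le m_l\le P_l+n_0+1$.

*A dual bound.* Define $\theta_{b,l}=rJq_l$. Let $\theta_{k,l}=-rN_{k,l}$ for $l\le M$ and $\theta_{k,l}=-rJq_l$ for $l>M$, and let $\theta$ vanish on the other arms. For $\lambda\in A_k$,
$$\langle\theta,\lambda\rangle=rJ(\lambda_b-\lambda_k)-r\sum_{l\le M}m_l\lambda_{k,l}\le0.$$
Hence $Z(A_k)\ge\langle\theta,\hat\mu\rangle-\sum_{\rm cells}\theta^2/(2N)$. Completing the square gives
$$D_N(\hat\mu,\lambda^k)\le Z(A_k)-\langle\theta,\lambda^k\rangle+\tfrac12\sum_{\rm cells}N(\hat\mu-\lambda^k-\theta/N)^2.$$

The last term is at most $KLW^2+\sum_{\rm cells}N(\mu-\lambda^k-\theta/N)^2$. In this sum, the protected cells of arm $k$ contribute zero, and its other cells contribute $O(n_0)$. Arm $b$ contributes $r^2\sum_l(N_{b,l}xy_l-Jq_l)^2/N_{b,l}$. On $\mathcal S_1$, Step 5 and (22) give $N_{b,l}y_l=\beta a'q_l+O(\Lambda\varepsilon)$. Finally, $\lambda^k_{k,l}=g_l+r-v$ on the protected cells of a probed arm. So throughout Stage 4,
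$$D_N(\hat\mu,\lambda^k)\le Z(A_k)+r\Big(Jh_++\sum_lP_lg_l+(r-v)P\Big)+C\Big(n_0+\Lambda\varepsilon^2+\frac{(J-\beta a'x)^2}\Lambda\Big).\tag{24}$$
In screening mode, $J=0$ and arm $b$ contributes $O(n_0)$. Then (24) holds without the two terms involving $J$.

*The last operation.* On $\mathcal S_1$, while $N_k\lesssim\Lambda$, direct expansion with (7) and (22) gives
$$Z(A_k)\le D_N(\hat\mu,\lambda^k)=\beta+\tfrac12r^2\big(N_k-\beta a'x-\beta e'\big)+O(\Lambda\varepsilon).\tag{25}$$
Here $e'\ge0$ and $a'x'+e'\ge2/(r'^2(1+x'))\gtrsim1$. So $Z(A_k)<\beta$ as long as $N_k=o(\Lambda)$. The same is true in screening mode, where $D_N(\hat\mu,\lambda^k)\lesssim N_k$.

Stage 4 therefore performs at least one operation on arm $k$. Just before the last one, $Z(A_k)<\beta$ and $\mathcal L(\lambda^k)\le D_N(\hat\mu,\lambda^k)$. The last operation changes $\mathcal L(\lambda^k)$ by $O(\sqrt\zeta)$, and later samples leave it unchanged. So the final $\mathcal L(\lambda^k)$ is at most the right side of (24) with $\beta$ in place of $Z(A_k)$ and a larger $C$. It remains to bound the terms in $J$ and $(r-v)P$.

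*Light arms.* Here $r=v$. Since $\hat x=o(1)$, the target level is reached while $N_k=o(\Lambda)$. So the final level is $J=\max(J^\circ,\lceil\beta\hat a\hat x\rceil)$. By (18) and $2\Lambda_1d\le\beta a'x$,
$$|J-\beta a'x|\lesssim\Lambda(\alpha+\varepsilon)+\zeta/\bar h^2,\qquad Jh_+\le J^\circ h_++C\Lambda\alpha h_++C.$$
Consequently,
$$\mathcal L(\lambda^k)-\beta\le v\Big(J^\circ h_++\sum_lP_lg_l\Big)+C\Big(n_0+\Lambda\varepsilon^2+\Lambda\Psi+\frac{\zeta^2}{\Lambda\bar h^4}\Big).\tag{26}$$
In screening mode, (26) holds without the terms involving $J^\circ$, $\Psi$ and $\bar h$.

*Heavy arms.* Here $h_+=0$. The initial level $\Lambda_1$ is below $\beta\hat a\hat x$, because $\hat x\gtrsim1/\omega$. If the loop ends below that target, no probe has been made, so $N_k\le J+Cn_0$. Then (25) gives $J\ge\beta a'x-C\Lambda\varepsilon$.

The level passes $\lceil\beta\hat a\hat x\rceil$ only if $\hat r>\hat v$. In that case $\hat x\gtrsim1$ and $1/\hat a+1/(\hat a\hat x)=\hat\Gamma^2/2$. Dropping the feasibility constraints from $A_k$ gives
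$$Z(A_k)\ge\frac{(\hat\mu_b-\hat\mu_k)_+^2}{2\big(\sum_lq_l^2/N_{b,l}+1/J\big)}.$$
Since $\hat\mu_b-\hat\mu_k=\hat\Gamma+O(\varepsilon)$, this reaches $\beta$ by level $\beta\hat a\hat x+O(\Lambda\varepsilon)$. In every case, the final level satisfies $|J-\beta a'x|\lesssim\Lambda\varepsilon$.

Now suppose $(r-v)P>0$. Then $\hat r=\hat v$, so $r-v\lesssim\varepsilon$. Also $e=0$, so $e'\lesssim\varepsilon+\kappa$ by (7) and (22). All probes follow all raises, so $N_k\ge J+P$. Compare (24) with (25) just before the last operation, using $P\lesssim\Lambda$. This gives $P\lesssim\Lambda(\varepsilon+\kappa)+\sum_lP_lg_l$. Hence, for every heavy arm,
$$\mathcal L(\lambda^k)-\beta\lesssim\sum_lP_lg_l+n_0+\Lambda\varepsilon(\varepsilon+\kappa).\tag{27}$$

**Step 7: summation and integration.** Insert (23), (26) and (27) into (8). Take expectations with (16), (19) and (21), recalling that probes of heavy arms carry no logarithmic term. The $\rho$ term is $O(n_0)$, and $\beta-\Lambda\lesssim\zeta$. Let $w_k=\max\{1-q_l:l\le M,\ g_{k,l}\le1/\omega\}$, which bounds $1-q_{\hat\jmath}$. We obtain
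$$R_\delta\le\sum_{k,l:\,g_{k,l}>0}I_k\frac{4\ln_+(\Lambda g_{k,l}^2)}{v_kg_{k,l}}+\mathbf 1_{\mathcal S_1}\sum_{k:\,h_k>0}\frac{4w_k\ln_+(\Lambda h_k^3)}{v_kh_k}+C\,\mathrm{Err},\tag{28}$$
where
$$\mathrm{Err}=\zeta^{3/2}+\sum_{k,\,l\le M}\min\Big(\Lambda g_{k,l},\frac{\omega^9}{g_{k,l}}\Big)+\mathbf 1_{\mathcal S_1}\bigg[\sum_k\Big(\frac{\omega^9}{\bar h_k}+\frac{\zeta^2}{\Lambda\bar h_k^4}\Big)+\min\Big(\omega^2\sqrt\Lambda,\frac{\omega^3}{|\chi-1|}\Big)\bigg].$$

A compact subset of $\mathcal S\setminus\mathcal E$ is the union of a compact subset of $\mathcal S_0$ and one of $\mathcal S_1$. Since $\ln_+(\Lambda s^p)/s\lesssim\Lambda^{1/p}$, inequality (28) proves (b). Applied at a single instance, together with $\bar R\ge1$, it proves (c) and first-order optimality on all of $\mathcal S$.

For (a), work on the support of $\pi$. The sets $\{0<g_{k,l}\le t\}$ and $\{|h_k|\le t\}$ have volume $O(t)$. So does $\{|\chi-1|\le t\}$, because raising all cells of arm $b$ increases $\chi$ at a rate bounded below wherever $1/2\le\chi\le 3/2$. Therefore
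$$\int\mathrm{Err}\cdot\pi\,d\mu\lesssim\omega^9\zeta=o(\zeta^2).$$

Split each main term of (28) according to the worst cell $j$ of arm $k$. Use the coordinates $(\mu^0,s)$ of Section 3.4, with $s=g_{k,l}$ or $s=h_k$ and $\mu^0$ in the corresponding hyperplane. On a bounded interval $(0,s_0]$, the measure $\zeta^{-2}\ln_+(\Lambda s^p)\,ds/s$ has mass tending to $1/(2p)$, and only $o(1)$ of it lies above $1/\zeta$.

The remaining factor, including $\pi$ and the indicators, is bounded. For $\sigma$-almost every $\mu^0$ it converges uniformly in $0<s\le1/\zeta$. The limit is $\gamma\pi(\mu^0)$ if $\mu^0$ is on the relevant tie or switch surface, and zero otherwise. Each tie surface occurs twice. Dominated convergence gives
$$\limsup_{\delta\to0}\zeta^{-2}\int R_\delta\,\pi\,d\mu\le\mathcal C(\pi),$$
and Theorem 2 gives the reverse inequality. ∎

## 5 Conclusion

We have found the exact second-order term of the average sample complexity of Gaussian BAICS with positive weights, together with a prior-free algorithm that attains it. The term comes from two decisions about an unfair arm: which subpopulation to test, and whether to compare overall means as well.

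When every subpopulation is protected, the result covers every prior. Otherwise the lower bound still covers every prior, but we have not determined the optimal second-order term for priors whose support meets $\mathcal E$. The algorithm is tuned for the limit $\delta\to0$, and we make no claim about its performance at moderate risk levels.
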